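# A Phase Diagram for Attention Learning in Joint Limits of SGD-Trained μP Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pre-norm transformers with $\mathcal H$ heads of dimension $N$, depth $L$, logit scale $1/N$ and residual scale $L^{-\alpha}$, $\alpha\in[\frac12,1]$. They are trained by SGD for a fixed number of steps on fixed batches. Earlier mean field calculations predict that heads become identical as $N\to\infty$, and that attention freezes as $L\to\infty$ unless $\alpha=1$. We show that both effects depend on giving queries and keys the same learning rate as the other weights.

We multiply the query/key rate by $\kappa$, with $1\le\kappa\lesssim\min(N,L^{2-2\alpha})$. We prove one quantitative mean field limit that holds uniformly in $\alpha$, $\kappa$ and the model shape, provided $L$ and $N\mathcal H/L$ exceed a power of $\log(N\mathcal H)$. For such shapes with $N\to\infty$, stable attention learning is possible exactly when $N\gtrsim L^{2-2\alpha}$. In the stated range of $\kappa$, heads can stay distinct exactly when $N\asymp L^{2-2\alpha}$. Freezing and collapse are proved for all tasks. Learning, diversity and instability are proved for explicit nondegenerate tasks.

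In particular, $\alpha=\frac12$, $\kappa=L$ and $N\asymp\mathcal H\asymp L$ give a limit with deterministic outputs, a Brownian residual stream, order-one attention learning and distinct heads.

## 1 Introduction

A transformer can be enlarged by widening its heads, adding heads or adding layers. Bordelon, Chaudhry and Pehlevan [1] asked which parameterizations let attention keep learning under these operations. Their dynamical mean field theory (DMFT) calculations found two obstacles.

The first is that all heads in a layer follow the same dynamics as $N\to\infty$. The second is a trade-off at infinite depth. The residual scale $L^{-1/2}$ preserves the structure that random layers create at initialization, but it reduces wide heads to average pooling. The scale $L^{-1}$ lets attention learn, but it loses that structure.

We show that one limit avoids both obstacles, and we locate it in a phase diagram. Our contributions are as follows.

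1. We prove a quantitative joint limit for SGD on transformers with attention, MLP and normalization layers (Result 1). It covers every $\alpha\in[\frac12,1]$ and every division of the width into heads. The depth must be large, and small compared with the width.
2. As $N\to\infty$, the limit for a given $\alpha$ depends on two numbers, $\kappa/L^{2-2\alpha}$ and $\kappa/N$, when these stay bounded. They determine whether attention is frozen, learned identically by all heads, or learned differently by different heads (Result 2).
3. We identify the threshold $N\asymp L^{2-2\alpha}$ (Result 3). Below it, every $\kappa\ge1$ either freezes attention or, on nondegenerate tasks, destabilizes the first step. Adding heads does not help.
4. On the threshold with $\alpha=\frac12$, we obtain a limit with neither obstacle, and we give its equations.

### 1.1 Related Works

The width scaling we use is $\mu$P [2, 3]. The depth scaling $\alpha=\frac12$ was developed in [4, 5]. Blocks with several layers become lazy under it, which led [1] and CompleteP [6] to prefer $\alpha=1$. Raising an inner learning rate with depth was proposed for MLP blocks in the first version of [7]. The analysis in [8] treats one update of a single-head transformer, with width taken to infinity first.

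Rigorous joint limits of training were proved for MLP blocks at $\alpha=1$ in [9, 10]; see also [11]. The analysis in [10] applies formally to attention with bounded $N$. At $\alpha=\frac12$, [12] proves a joint limit for linear residual networks. Limits in heads and depth under AdamW are studied in [13]. Result 1 allows nonlinear blocks at $\alpha=\frac12$, and it lets the head dimension and the query/key rate grow with depth.

Heads that differ already at initialization under the logit scale $N^{-1/2}$ are studied in [14, 15], and other logit scales are analyzed in [16]. In our limit all heads start uniform and training separates them.

The proof uses Gaussian conditioning [17, 18], in a form close to [19]. It also uses the cavity method, which [10] applies at $\alpha=1$. The description by kernels and response functions follows [1, 4].

## 2 Parameterizations

Let $d=N\mathcal H$. On $\mathbb R^n$ we write $\langle x,y\rangle=x\cdot y/n$, $|x|^2=\langle x,x\rangle$ and $x^*=\langle x,\cdot\rangle$.

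A *task* consists of $T$ batches of sequences, their attention masks, and $C^2$ losses $\mathcal L_0,\dots,\mathcal L_{T-1}$ of the outputs on each batch. Test sequences can be included by leaving them out of the loss.

The finite set $I$ indexes all tokens of all batches. Token $a$ is presented at step $t(a)$, and $I_t$ is the set of tokens of step $t$. The inputs $\xi_a$ include positional information, and $X_{ab}=\xi_a\cdot\xi_b$.

For families of vectors indexed by $I$, $\langle x,y\rangle$ denotes the $I\times I$ matrix of inner products. Such matrices act on the token index. We write $M_{tt'}$ for the block $I_t\times I_{t'}$ of $M$. The matrix $M^\prec$ keeps only the entries $M_{ab}$ with $t(b)<t(a)$.

### 2.1 Model Scalings

Set
$$\theta=L^{-\alpha},\qquad s=L^{\alpha-1},\qquad \rho=L^{1-2\alpha},$$
so that $\theta s=1/L$ and $\theta=\rho s$. The network has $2L$ blocks:
$$h^1_a=W_E\xi_a,\qquad h^{\ell+1}=h^\ell+\theta\,W_o^{\ell\top}y^\ell,\qquad f_a=\langle \mathsf r,h_a^{2L+1}\rangle .$$
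Each block reads $x_a=h_a/\nu_a$, where $\nu_a=(|h_a|^2+\varepsilon_0)^{1/2}$ and $\varepsilon_0>0$. We omit $\ell$ when the block is clear.

Even blocks are MLPs, with $u^1=W_1x$ and $y=\phi(u^1)$. All derivatives of $\phi$ of positive order are assumed bounded, as for GELU or tanh.

Odd blocks compute $u^q=q=W_qx$, $u^k=k=W_kx$ and $u^v=v=W_vx$. On the $N$ coordinates of each head,
$$A=\langle q,k\rangle,\qquad y=\sigma(A)v .$$
Here $\sigma$ is the row-wise softmax over the pairs allowed by the mask within each sequence. Thus $\sigma(0)$ is average pooling.

All block matrices are $d\times d$ with independent $\mathcal N(0,1/d)$ entries. The embedding $W_E$ and readout $\mathsf r$ have independent $\mathcal N(0,1)$ entries. This is the $\mu$P model of [1], with RMS normalization in place of layer normalization.

A *unit* is a neuron, of dimension $n=1$, or a head, of dimension $n=N$. Norms and inner products within a unit $j$ are normalized by $n$.

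### 2.2 Learning Rate Scalings

| Weights | SGD learning rate |
|---|---|
| $W_E,\ \mathsf r$ | $\eta d$ |
| $W_1,\ W_v,\ W_o$ | $\eta L^{2\alpha-1}$ |
| $W_q,\ W_k$ | $\kappa\,\eta L^{2\alpha-1}$ |

The rule of [1] is $\kappa=1$. Put $\kappa_i=\kappa$ for $i=q,k$ and $\kappa_i=1$ otherwise, and define
$$\chi_1=\kappa s^2=\kappa/L^{2-2\alpha},\qquad \chi_2=\kappa/N .$$

Let $g_a^\ell=-d\,\partial\mathcal L_{t(a)}/\partial h^\ell_a$ and $u^o=z=W_og^{\ell+1}$. Each unit maps its fields $u^i$ to outputs $w^i$:
$$w^o=y,\quad w^1=\phi'(u^1)z,\quad w^v=\sigma^\top z,\quad w^q=D[A,M]k,\quad w^k=D[A,M]^\top q. \tag{1}$$
Here $M=\langle z,v\rangle$ and $D[A,M]_{ab}=\sigma_{ab}(M_{ab}-\sum_c\sigma_{ac}M_{ac})$.

From now on $W_i$, $W_E$ and $\mathsf r_0$ denote initial weights. Write $x^o=g^{\ell+1}$, and $x^i=x$ for $i\ne o$. Summing the SGD updates gives the exact equations
$$u^i=W_ix^i+\eta\kappa_is\langle x^i,x^i\rangle^\prec w^i,\qquad p^i=\theta W_i^\top w^i+\tfrac{\eta\kappa_i}{L}\langle w^i,w^i\rangle^\prec x^i, \tag{2}$$
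$$h^{\ell+1}-h^\ell=p^o,\qquad g_a^\ell-g_a^{\ell+1}=\nu_a^{-1}(\mathrm{Id}-x_ax_a^*)\textstyle\sum_{i\ne o}p^i_a . \tag{3}$$
With $\Delta_a=-\partial\mathcal L_{t(a)}/\partial f_a$, the boundary conditions are
$$h^1=W_E\xi+\eta X^\prec g^1,\qquad g_a^{2L+1}=\Delta_a\mathsf r_{t(a)},\qquad \mathsf r_t=\mathsf r_0+\eta\textstyle\sum_{t(a)<t}\Delta_ah_a^{2L+1}. \tag{4}$$

We measure stability by the first-order loss decrease due to queries and keys:
$$\mathcal D_t=\kappa\eta L^{2\alpha-1}\sum_{\ell\text{ odd}}\sum_{i=q,k}\|\nabla_{W_i^\ell}\mathcal L_t\|_F^2=\frac{\eta\kappa}L\sum_{\ell\text{ odd}}\sum_{i=q,k}\operatorname{tr}\big(\langle w^i,w^i\rangle_{tt}\langle x,x\rangle_{tt}\big).$$
A sequence of models is *stable* if its outputs and all $\mathcal D_t$ stay bounded in probability.

A heuristic explains why $\kappa$ can be large. The query/key gradient passes through the inner products $M$, and the vectors $z$ and $v$ are nearly independent. So $M$ has a systematic part of size $s$ and a head-dependent part of size $N^{-1/2}$. One step changes $A$ by about $\kappa sM$. This is a shared change of size $\chi_1$ plus a head-dependent change of size $\sqrt{\chi_1\chi_2}$. The cost is $\mathcal D_t\sim\kappa M^2\sim\chi_1+\chi_2$.

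## 3 Joint Limits of Learning Dynamics

### 3.1 The Mean Field System

The system has two parts, coupled at each layer time $\tau\in[0,1]$.

**One unit.** Take kernels $K,G$ and responses $R,S$. Let the fields $\bar u^i$ be independent, each with $n$ independent centered Gaussian coordinates. Their covariance over tokens is $K$ for $i\ne o$ and $G$ for $i=o$. Solve (1) together with
$$u^i=\bar u^i+sP^iw^i,\qquad P^i=\eta\kappa_iK^\prec+\rho R\ \ (i\ne o),\qquad P^o=\eta G^\prec+\rho S. \tag{5}$$
Define
$$\Omega^i=\mathbb E\langle w^i,w^i\rangle,\qquad F^i_{ab}=\frac1{sn}\mathbb E\operatorname{div}_{\bar u^i_b}w^i_a+\eta\kappa_i(\Omega^i)^\prec_{ab}.$$
Let $\Sigma=\Omega^o$, $\mathsf C=F^o$, $\Omega=\sum_{i\ne o}\Omega^i$ and $F=\sum_{i\ne o}F^i$. In each of these, the neuron and head contributions are added.

**One residual coordinate.** The $\mathbb R^I$-valued processes $h,g$ solve
$$dh=\sqrt\rho\,dZ+\mathsf Cg\,d\tau,\qquad -dg=\sqrt\rho\,d\tilde Z+\tilde{\mathsf C}h\,d\tau, \tag{6}$$
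where
$$\tilde{\mathsf C}=\nu^{-1}\big[F-\operatorname{diag}(FK+\rho R\Omega)\big]\nu^{-1}.$$
The noises are independent centered Gaussian processes with independent increments. Their covariances are $\Sigma\,d\tau$ and $\nu^{-1}\Omega\nu^{-1}d\tau$.

The boundary conditions are (4) at $\tau=0,1$, with independent $W_E\xi\sim\mathcal N(0,X)$ and $\mathsf r_0\sim\mathcal N(0,1)$. The outputs are $f_a=\mathbb E[\mathsf r_{t(a)}h_a(1)]$.

**Closure.** Set
$$H=\mathbb Ehh^\top,\quad \nu=(\operatorname{diag}H+\varepsilon_0)^{1/2},\quad K=\nu^{-1}H\nu^{-1},\quad G=\mathbb Egg^\top .$$
To define the responses, hold all deterministic coefficients fixed, including $\Delta$. An extra increment $e$ of $g$ at $\tau$, in the backward direction, changes $h(\tau)$ by $\mathsf R(\tau)e$. An extra increment $e$ of $h$ at $\tau$ changes $g(\tau)$ by $S(\tau)e$. Put $R=\nu^{-1}\mathsf R\nu^{-1}$.

The matrices $R$ and $\mathsf C$ refer only to earlier steps, and $S$ and $\tilde{\mathsf C}$ only to earlier or equal steps. So (5) and (6) are explicit recursions in the training step.

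**Result 1 (Uniform mean field limit).** *Fix a task, $\phi$, $\varepsilon_0$, $\eta>0$, $C_0\ge1$ and a smooth function $\psi$ with bounded derivatives. There is a constant $C$ with the following property. Suppose $\alpha\in[\frac12,1]$, $d\ge3$,*
$$1\le\kappa\le C_0\min(N,L^{2-2\alpha}),\qquad \epsilon:=\frac1L+\sqrt{\frac Ld},\qquad C(\log d)^C\epsilon\le1 .$$
*Then the mean field system has a unique solution with continuous kernels and responses, and these are bounded by $C$. Put $\tau_\ell=(\ell-1)/2L$. With probability at least $1-1/d$, each of the following is at most $C(\log d)^C\epsilon$:*
$$\max_a|f_a-f_a^{\rm MF}|,\qquad \max_{\ell,\ell'}\big|\langle h^\ell,h^{\ell'}\rangle-\mathbb Eh(\tau_\ell)h(\tau_{\ell'})^\top\big|,$$
$$\frac1L\sum_{\ell\ \rm odd}\Big|\frac1{\mathcal H}\sum_{j}\psi(A^\ell_j)-\mathbb E\psi(A(\tau_\ell))\Big|,\qquad \max_t\Big|\mathcal D_t-\eta\kappa\!\int_0^1\!\operatorname{tr}\big((\Omega^q+\Omega^k)_{tt}K_{tt}\big)d\tau\Big| .$$

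The proof is in Appendices A–E. It requires no invertibility of kernels, and the training algorithm is not clipped. Both fixed $N$ and fixed $\mathcal H$ are allowed. The matrices $\kappa\Omega^q$ and $\kappa\Omega^k$ are bounded, so training is stable throughout this range of $\kappa$.

### 3.2 Scaling the Head Dimension

Call a sequence of shapes *admissible* if $N\to\infty$ and $\epsilon(\log d)^c\to0$ for every $c$.

Let $\mathrm{Mov}_t$ be the mean, over layers and heads, of the squared distance between the attention matrix at step $t$ and average pooling. Let $\mathrm{Div}_t$ be the variance of that matrix across heads, averaged over layers.

Call a task *nondegenerate* if steps $0,1,2$ use the same loss, with $\nabla\mathcal L_0(0)\ne0$, and the same single unmasked sequence of $\mathcal S\ge3$ linearly independent tokens.

**Result 2 (Three phases).** *Fix $\alpha\in[\frac12,1]$. Take admissible shapes and $\kappa\ge1$ such that $\chi_1,\chi_2$ converge to finite limits, denoted by the same letters. Then the outputs, $\mathrm{Mov}_t$ and $\mathrm{Div}_t$ converge in probability to constants. These depend on the scaling only through $(\alpha,\chi_1,\chi_2)$, and they satisfy the following.*

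- *(a) If $\chi_1=0$, then $\mathrm{Mov}_t=0$ for every task and step.*
- *(b) If $\chi_1\chi_2=0$, then $\mathrm{Div}_t=0$ for every task and step.*
- *(c) If $\chi_1\chi_2>0$, then $\mathrm{Mov}_1\ge\mathrm{Div}_1>0$ for every nondegenerate task.*
- *(d) If $\chi_1>0=\chi_2$, then $\mathrm{Mov}_2>0$ for small $\eta$ on the family of nondegenerate tasks given in Appendix F.*

For $\alpha<1$ the limiting head has a short description. Draw a centered Gaussian matrix $\Xi$ with $\mathbb E\,\Xi_{ab}\Xi_{a'b'}=G_{aa'}K_{bb'}$, and independent $\bar q,\bar k\sim\mathcal N(0,K)$. With $\sigma=\sigma(A)$ and $D=D[A,m]$, solve
$$\begin{gathered}m=\sqrt{\chi_2}\,\Xi+\sqrt{\chi_1}\,\big(G\sigma P^{v\top}+P^o\sigma K\big),\qquad A=\mathbb E[qk^\top\mid\Xi],\\ q=\bar q+\eta\sqrt{\chi_1}K^\prec Dk,\qquad k=\bar k+\eta\sqrt{\chi_1}K^\prec D^\top q .\end{gathered}\tag{7}$$

The matrix $\Xi$ records how the random value and output weights of one head align with the task. Each head adapts its attention to its own $\Xi$. At $\alpha=\frac12$, the learned attention contributes $\mathbb E[\sigma K\sigma^\top]$ to the diffusion coefficient of the residual stream.

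For $\kappa=1$ and admissible shapes, parts (a) and (b) prove the freezing at $\alpha<1$ and the head collapse predicted in [1].

### 3.3 Scaling Head Dimension with Depth

**Result 3 (Sharp shape threshold).** *Fix $\alpha\in[\frac12,1]$ and admissible shapes with $N/L^{2-2\alpha}\to c\in[0,\infty]$.*

- *Let $c=0$ and $\kappa\ge1$. If $\kappa/N$ is bounded, then $\mathrm{Mov}_t\to0$ in probability for every task and step. If $\kappa/N\to\infty$, then $\mathcal D_0\to\infty$ in probability for every nondegenerate task.*
- *Let $c>0$ and $\kappa=L^{2-2\alpha}$. Then training is stable for every task, and $(\chi_1,\chi_2)=(1,1/c)$. For $c<\infty$, attention is learned with distinct heads, as in Result 2(c). For $c=\infty$, it is learned with identical heads, as in Result 2(b) and (d).*

Now take $\alpha=\frac12$, $\kappa=L$, and $N$ and $\mathcal H$ proportional to $L$. The error in Result 1 is then $L^{-1/2}$ up to logarithms. Since $\rho=1$, the Brownian terms in (6) survive. The initial kernel solves $\partial_\tau H_{00}=\Sigma_{00}$ and does not depend on $\kappa$.

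| Scaling, with $N,L\to\infty$ | Brownian stream | Attention can learn | Heads can differ |
|---|---|---|---|
| $\alpha=\frac12,\ \kappa=1$ | yes | no | no |
| $\alpha=1,\ \kappa=1$ | no | yes | no |
| $\alpha=\frac12,\ \kappa=L,\ N\gg L$ | yes | yes | no |
| $\alpha=\frac12,\ \kappa=L,\ N\asymp L$ | yes | yes | yes |

## 4 Discussion

A structured initial kernel is compatible with learned attention at infinite depth. It requires a larger query/key learning rate and a head dimension at least of the order of the depth. The relevant size is $N$ rather than the total width, because the gradient of each head is averaged only over its own coordinates. At the threshold, the fluctuation of that average is also what keeps the heads distinct.

**Limitations and Future Directions.** The number of steps, the batch size and the sequence length are fixed. We treat SGD, the logit scale $1/N$ and $L\ll d$, and we do not claim that the convergence rate is optimal. The regime in which both $\kappa$ and $N$ are much larger than $L^{2-2\alpha}$ is not analyzed. For $\alpha<1$, the MLP, value and output weights still move by a vanishing amount in each block.

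We have run no experiments, and we do not claim that the new limit has lower test loss. Testing this and extending the theory to Adam are natural next steps.

# Appendix

Training consists of $2T$ *passes*: forward at step 0, backward at step 0, and so on.

Constants $C$ do not depend on $\alpha,N,\mathcal H,L,\kappa$. The symbol $\mathfrak L$ stands for a bound of the form $C(\log d)^C$. Finitely many such bounds occur, and we may assume $\mathfrak L\epsilon\le1$ for each. We repeatedly use
$$\theta\le L^{-1/2}\le s,\qquad \mathfrak Ld^{-1/2}\le L^{-1/2},\qquad s\le\sqrt{\chi_1}\le C,\qquad \sqrt{\chi_1/N}=s\sqrt{\chi_2}\le Cs. \tag{8}$$

Write $m=\sqrt\kappa M$ and $\omega^i=\sqrt{\kappa_i}w^i$. Let $\mathring w$ and $\mathring A$ be the unit outputs and logits evaluated at $u=\bar u$.

The proof of Result 1 has three main steps. We show that a truncated version of training is stable under perturbations (Appendix C). We build an approximate solution from the mean field system (Appendix D). We then show that the truncation is never active (Appendix E).

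## A The Mean Field System Is Well Posed

For a head, put $Y=\sqrt\kappa\langle\bar z,\bar v\rangle$. Let $\mathcal G$ collect the Gram matrices of $\bar v$, of $\bar z$, and of the stacked family $(\bar q;\bar k)$.

Call a function *tame* if it is a fixed smooth function, with all derivatives of polynomial growth, of the following arguments:

- $(\mathcal G,Y)$ for a head, or $\bar u$ for a neuron;
- $K,G,R,S$;
- the bounded parameters $\eta,\rho,s,\sqrt{\chi_1},\chi_2,\kappa^{-1/2},1/N$.

Each occurrence of $\mathsf T$ denotes a tame function, possibly matrix valued.

**Lemma 1.** *For a neuron, $w=\mathring w+s\mathsf T$. For a head,*
$$\begin{gathered}(v;z)=(\mathrm{Id}+s\mathsf T)(\bar v;\bar z),\qquad (q;k)=(\mathrm{Id}+\sqrt{\chi_1}\mathsf T)(\bar q;\bar k),\\ m=Y+\sqrt{\chi_1}\mathsf T,\qquad A=\mathring A+\sqrt{\chi_1}\mathsf T,\end{gathered}\tag{9}$$
$$\begin{gathered}w^o-\mathring w^o=\sqrt{\chi_1}\mathsf T\bar v+s\mathsf T\bar z,\qquad w^v-\mathring w^v=\sqrt{\chi_1}\mathsf T\bar z+s\mathsf T\bar v,\\ w^i-\mathring w^i=s\mathsf T(\bar q;\bar k)\quad(i=q,k).\end{gathered}\tag{10}$$
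*The quantities $\kappa_i\Omega^i$, $F^i$ and $\mathbb E\psi(A)$ are expectations of tame functions. They are locally bounded and locally Lipschitz in $(K,G,R,S)$, uniformly in the scaling.*

*Proof.* Induct on passes, using
$$sP^qw^q=\sqrt{\chi_1}\,(\eta K^\prec+\rho R/\kappa)\,D[A,m]k$$
and its analogue for keys. Equation (5) gives the first line of (9). Taking inner products and using $\sqrt\kappa s=\sqrt{\chi_1}$ gives the second line. Taylor's formula for $\sigma$ or $\phi$ then gives (10) and the statement for neurons.

The divergence of $\mathring w^i$ in $\bar u^i$ has mean zero. Indeed, $\mathring w^o$ does not depend on $\bar z$, and the other $\mathring w^i$ are odd in $\bar z$. The chain rule gives
$$N^{-1}\operatorname{div}_{\bar z}(\mathsf T\bar z)=\mathsf T,\qquad N^{-1}\operatorname{div}_{\bar z}(\mathsf T\bar v)=\frac{\sqrt\kappa}N\mathsf T,$$
and likewise for the other fields. Since $\sqrt{\chi_1\kappa}/(sN)=\chi_2$, (10) shows that $F^i$ is the expectation of a tame function. The other two quantities are immediate. The moments of $\mathcal G$ and $Y$ are bounded because $\kappa\le C_0N$.

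To differentiate in a covariance, use Gaussian interpolation, which is valid for singular covariances. It produces second derivatives within a single field, summed over the $N$ coordinates. Since $Y$ is linear in each field, these sums are tame functions multiplied by $1$, $1/N$, $\sqrt\kappa/N$ or $\kappa/N$. All four factors are bounded. ∎

**Lemma 2.** *For large $L$, the mean field system has a unique solution. Its kernels, responses and coefficients are bounded and Lipschitz in $\tau$, uniformly in the scaling. If $\rho$ converges and the maps in Lemma 1 converge locally uniformly, then the solutions converge.*

*Proof.* Given its coefficients, (6) is solved by finitely many iterated integrals. Once earlier passes are known, the new entries of $(H,\mathsf R)$ in a forward pass therefore satisfy a Volterra equation started at $\tau=0$. In a backward pass, the new entries of $(G,S)$ satisfy one started at $\tau=1$.

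These equations are locally Lipschitz by Lemma 1. The kernels in their Picard iterates are covariances, so they remain positive semidefinite. It suffices to prove a priori bounds.

In forward pass $t$, the entries of $K$ are bounded by 1. Let $R_t$ denote the rows of $R$ in $I_t$. By Taylor's formula, the factors $\mathsf T$ in $w^o-\mathring w^o$ at step $t$ are affine in $R_t$, with coefficients that depend on $R_t$ only through $\theta R_t$.

While $\theta|R_t|\le1$, it follows that the new entries of $\Sigma$ are bounded and $|\mathsf C_t|\le C(1+|\mathsf R_t|)$. Gronwall's inequality bounds $\mathsf R_t$, and then $H$. For large $L$ the condition $\theta|R_t|\le1$ is therefore never violated.

In backward pass $t$, the new $w^i$ are linear in $z_t$. So the new rows of $\tilde{\mathsf C}$ are homogeneous of degree one under joint rescaling of $\bar z_t$, $G_t^\prec$ and $S_t$, and $\Omega_{tt}$ is homogeneous of degree two. Also $|G_t^\prec|^2\le C\operatorname{tr}G_{tt}$. Hence
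$$|\tilde{\mathsf C}_t|^2+|\Omega_{tt}|\le C(\operatorname{tr}G_{tt}+|S_t|^2),$$
and Gronwall's inequality applies again.

The kernels and responses are now built from integrals of bounded coefficients, so they are Lipschitz in $\tau$. The last assertion follows from Gronwall's inequality, pass by pass. ∎

## B Gaussian Representation

Consider a procedure that makes a bounded number of queries $Wx$ or $W^\top w$ to each initial block matrix, in a deterministic order. A query may depend on $W_E$, $\mathsf r_0$ and everything revealed earlier.

**Lemma 3.** *After adding independent randomness, each query can be made to reveal a vector, denoted $\zeta_k$ or $\tilde\zeta_l$ according to its kind. These vectors are independent $\mathcal N(0,\mathrm{Id})$, and are independent of $W_E$ and $\mathsf r_0$.*

*For each matrix there are orthonormal families $(\mathsf e_k)$ and $(\mathsf f_l)$ whose spans contain the two kinds of queries. With $\mathcal U=\sum\zeta_k\mathsf e_k^*$ and $\mathcal V=\sum\tilde\zeta_l\mathsf f_l^*$, all queries satisfy*
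$$Wx=\mathcal Ux+\mathcal V^*x-\Gamma x,\qquad W^\top w=\mathcal Vw+\mathcal U^*w-\Gamma^*w. \tag{11}$$
*Here $\Gamma=\sum\Gamma_{lk}\mathsf f_l\mathsf e_k^*$ with $\Gamma_{lk}\sim\mathcal N(0,1/d)$. The vectors $\mathcal Ux$ and $\mathcal Vw$ are known once the query has been made.*

*Proof.* Let $P_{\mathsf e}$ and $P_{\mathsf f}$ project onto the families built so far. Given the past, $P_{\mathsf f}^\perp WP_{\mathsf e}^\perp$ has the law of the same projection of a fresh Gaussian matrix [17, 18].

At a query $Wx$, add one orthonormal vector $\mathsf e_k$ so that the span contains $x$. Set $\zeta_k=P_{\mathsf f}^\perp W\mathsf e_k+P_{\mathsf f}\zeta'$, where $\zeta'$ is a new standard Gaussian vector. Then $\zeta_k$ is standard Gaussian given the past. Treat transposed queries symmetrically.

If $\mathsf f_l$ precedes $\mathsf e_k$, then $\langle\mathsf f_l,W\mathsf e_k\rangle=\langle\tilde\zeta_l,\mathsf e_k\rangle$, and we put $\Gamma_{lk}=\langle\mathsf f_l,\zeta_k\rangle$. Otherwise $\langle\mathsf f_l,W\mathsf e_k\rangle=\langle\mathsf f_l,\zeta_k\rangle$, and we put $\Gamma_{lk}=\langle\tilde\zeta_l,\mathsf e_k\rangle$. In both cases
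$$\langle\mathsf f_l,W\mathsf e_k-\zeta_k\rangle=\langle\tilde\zeta_l,\mathsf e_k\rangle-\Gamma_{lk}.$$
Since $W\mathsf e_k-\zeta_k$ lies in the span of the $\mathsf f_l$, this proves the first identity. The second is symmetric. ∎

The vectors $\zeta$ live on the units, and the vectors $\tilde\zeta$ live on the residual stream. For a unit $j$ put
$$\gamma_j=1+\sqrt n\,\max\big|\langle\zeta,\zeta'\rangle_j-1_{\zeta=\zeta'}\big|,$$
where the maximum is over pairs of vectors $\zeta$ of its block. The following statements hold together with probability at least $1-d^{-10}$.

**(G1)** We have $\|W\|\le3$, $\|\Gamma\|\le\mathfrak Ld^{-1/2}$ and $\gamma_j\le\log^2d$. Any prescribed fixed moment of $\gamma_j$, averaged over units and blocks, is at most $C$.

These are standard Gaussian and Bernstein bounds. The last uses Hoeffding's inequality and $L\ge\mathfrak L$.

**(G2)** Let $\mathcal Z$ be the Gram matrix of the $O(L)$ vectors $\tilde\zeta$, the columns of $W_E$, and $\mathsf r_0$. For any prescribed finite list of bounded deterministic arrays $\mathfrak m$,
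$$\|\mathfrak m\odot(\mathcal Z-\mathrm{Id})\|\le C\sqrt{L/d}.$$

For fixed unit vectors, the bilinear form of this matrix is an average of $d$ independent centered Gaussian quadratic forms of bounded Frobenius norm. Bernstein's inequality and a net of size $e^{CL}$ give the claim.

**(G3)** Write $\bar u^i_a=\sum_kc^i_{ak}\zeta^i_k$. The following hold in every block, uniformly over arrays $c,K,G,R,S$ with entries at most $\log d$ in absolute value.

1. The average over units of $\langle\zeta^i_k,\mathring w^i\rangle_j$, and its gradient in $c$, are at most $\mathfrak Ld^{-1/2}$.
2. For the solution of (5), the averages over units of $\langle\omega^i,\omega^i\rangle_j$, $s^{-1}\langle\zeta_k^i,w^i\rangle_j$ and $\psi(A_j)$ are within $\mathfrak L\sqrt{L/d}$ of their expectations.

In item 1, each summand is odd under $\zeta^o\mapsto-\zeta^o$. It has size at most $\mathfrak Ln^{-1/2}$, because in a head it contains an inner product between independent Gaussian vectors. In item 2, Lemma 1 shows that each summand differs from a constant by at most
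$$\mathfrak L(\sqrt\kappa+s^{-1})n^{-1/2}\le\mathfrak L\sqrt{L/n}.$$
There are $d/n$ independent summands. Truncate to $\gamma_j\le\log^2d$, apply Hoeffding's inequality, and take a union bound over a net of polynomial size in the finitely many parameters.

**The path norm.** Let $\Pi_\ell x$ list the inner products of $x$ with the vectors $\tilde\zeta$ of block $\ell$. For a path $\mathsf x$ and an interval $J$ of blocks, define
$$\|\mathsf x\|_J=\max_{\ell\in J}|\mathsf x^\ell|+\Big(\sum_{\ell\in J}|\Pi_\ell\mathsf x^\ell|^2\Big)^{1/2}.$$
For a backward path, $\Pi_\ell$ is applied to $g^{\ell+1}$. We omit $J$ for the whole path.

We write $\operatorname{rms}$ for the root mean square over the units of a block and then over blocks. In $\operatorname{rms}_J$, blocks outside $J$ contribute zero.

**Lemma 4.** *Suppose a path has increments $\theta\sum_i\mathcal V_i^\ell\mathsf a^i_\ell+\beta_\ell$ on $J$. Then*
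$$\|\mathsf x\|_J\le C\Big(|\mathsf x^{\rm start}|+\operatorname{rms}_J\mathsf a+\sum_{\ell\in J}|\beta_\ell|\Big).$$

*Proof.* By (G2), $\sum_\ell|\Pi_\ell x|^2\le2|x|^2$ for every vector $x$. With Minkowski's inequality, this handles the starting value and the $\beta_\ell$.

The remaining part is a combination of the $\tilde\zeta$. Its coefficient vector has Euclidean norm at most $C\operatorname{rms}_J\mathsf a$, since $\theta^2\le1/L$. Apply (G2) with the all-ones array to bound the maximum, and with the strictly triangular block array to bound the projections. ∎

## C Stability of Truncated Training

Fix levels $\lambda,\lambda_0,\dots,\lambda_{T-1}$. They are powers of $\log d$ and will be chosen in this order. Let $[\cdot]$ project each unit vector onto the ball of radius $\lambda$. Let $\hat m$ clip the entries of $m$ at step $t$ to $[-\lambda_t,\lambda_t]$. Put
$$\hat\omega^q=D[A,\hat m]k,\qquad \hat\omega^k=D[A,\hat m]^\top q,\qquad \hat\omega^i=w^i\ \text{ otherwise}.$$
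Replace (2) by
$$u^i=[W_ix^i]+\eta s\sqrt{\kappa_i}\langle x^i,x^i\rangle^\prec\hat\omega^i,\qquad p^i=\theta W_i^\top w^i+\tfrac\eta L\langle\omega^i,\hat\omega^i\rangle^\prec x^i. \tag{12}$$

A *run* satisfies (1) and (12) exactly, and satisfies (3) and (4) up to additive *defects*. The size of a family of defects is the sum of their norms.

A run is *regular* if $\|h\|$, $\|g\|$ and the mean of $|\hat m|^{4p}$ over heads and blocks are bounded by a constant independent of the levels. The exponent $p$ depends only on $T$ and is fixed in the next proof.

**Lemma 5.** *Let two runs be computed by a procedure as in Appendix B, and assume (G1)–(G3). Suppose the first run is regular, and the defects differ by a family of size $\delta_0\le1/\mathfrak L$. Then the second run is regular, and the differences between the runs satisfy*
$$\|\delta h\|+\|\delta g\|+\operatorname{rms}(\delta u)+\operatorname{rms}(\delta\hat\omega)\le\mathfrak L\delta_0 .$$
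*The bound on the paths at step $t$ uses only the defects up to step $t$ and the levels $\lambda,\lambda_0,\dots,\lambda_{t-1}$.*

*Proof.* Treat the passes in order. Let $\mathsf x$ be the path being computed. Let $\vartheta$ be the sum of $\delta_0$ and the differences from earlier passes.

Within the pass, induct on blocks. We may then assume $\|\delta\mathsf x\|\le1$ on the blocks already treated, because the final estimate improves this bound.

**Step 1: inputs to a unit.** Put $\bar u^i=\mathcal U_ix^i$ and
$$e^i=W_ix^i-\bar u^i=(\mathcal V_i^*-\Gamma_i)x^i,\qquad \hat e^i=[W_ix^i]-\bar u^i .$$
Primes refer to the second run. Define
$$\mathfrak a_j=\sqrt L(|e_j|+|e_j'|),\qquad \mathfrak b_j=\sqrt L|\delta e_j| .$$
Normalization gives $|\Pi_\ell\delta x|\le C|\Pi_\ell\delta h|+C|\Pi_\ell h||\delta h|$. Hence
$$\operatorname{rms}\mathfrak a\le C,\qquad \operatorname{rms}_J\mathfrak b\le C(\|\delta\mathsf x\|_J+\vartheta). \tag{13}$$

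Let $\mathfrak d$ be the largest difference $|\delta h_a|$ or $|\delta g_a|$ that has entered the block so far. Let $\vartheta_j=|\delta\hat\omega_j|$, taken over earlier steps.

Choose $\lambda$ so that $|\bar u_j|\le\lambda-1$. Clipping a field then requires $|e_j|\ge1$. It follows that
$$|\hat e_j|\le|e_j|,\qquad \sqrt L|\delta\hat e_j|\le\mathfrak b_j+C\gamma_j\mathfrak a_j\mathfrak d .$$

Set
$$\Lambda_j=\gamma_j+|\hat e_j|+|\hat e'_j|+|\hat m_j|+|\hat m'_j|,$$
using $\hat m$ from earlier steps only. Then $\Lambda_j\le\mathfrak L$, and the mean of $\Lambda_j^{4p}$ is at most $C$. For $\hat e$, this follows from $|\hat e_j|\le\mathfrak L$ and $\operatorname{rms}\hat e\le CL^{-1/2}$. For $\hat m$, it is regularity at earlier steps.

Write $\preceq$ for an inequality up to a factor $C\Lambda_j^p$, with $p$ large enough in terms of $T$. By (12), the variables $u_j$, $w_j$ and the earlier $\hat\omega_j$ are $\preceq1$. Moreover,
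$$u^i-\bar u^i=\hat e^i+s\sqrt{\kappa_i}\,\pi^i,\qquad |\pi_j|\preceq1,\qquad |\delta\pi_j|\preceq\mathfrak d+\vartheta_j. \tag{14}$$

**Step 2: outputs of a unit.** We claim that
$$|\delta u_j|+|\delta w_j|\preceq\mathfrak d+\vartheta_j+L^{-1/2}(\mathfrak b_j+\mathfrak a_j\mathfrak d), \tag{15}$$
$$|\delta m_j|\preceq(1+\mathfrak a_j)\mathfrak d+\vartheta_j+\mathfrak b_j. \tag{16}$$
We also claim that, when $\Theta_j$ is $\omega^i_j$ or $s^{-1}\langle\zeta_k^i,w^i-\mathring w^i\rangle_j$,
$$|\Theta_j|\preceq1+\mathfrak a_j,\qquad |\delta\Theta_j|\preceq(1+\mathfrak a_j)(\mathfrak d+\vartheta_j)+\mathfrak b_j. \tag{17}$$

In the unit norm, the map (1) has polynomially bounded derivatives, independently of $N$. This gives (15). For (16), write
$$m=Y+\sqrt\kappa\big(\langle z-\bar z,v\rangle+\langle\bar z,v-\bar v\rangle\big).$$
Then use $|Y|\preceq1$, $|\delta Y|\preceq\mathfrak d$, (14) and $\sqrt\kappa\le C/s\le C\sqrt L$. Whenever $|\hat e_j|$ multiplies $|\delta\hat e_j|$ or $s|\delta\pi_j|$, we bound it by $\Lambda_j$. The product rule now gives (17) for $\omega$.

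For the overlaps, observe that a smooth function of $(\bar u,u-\bar u)$ which vanishes at $u=\bar u$ has size $\preceq|u-\bar u|$. Its difference between the runs is $\preceq|u-\bar u|\mathfrak d+|\delta(u-\bar u)|$. This proves (17) for neurons.

For a head, use
$$\langle\zeta^o,w^o-\mathring w^o\rangle=\sigma(A)\langle\zeta^o,v-\bar v\rangle+(\sigma(A)-\sigma(\mathring A))\langle\zeta^o,\bar v\rangle,$$
$$w^q-\mathring w^q=D[A,M-\bar M]k+\big(D[A,\bar M]k-D[\mathring A,\bar M]\bar k\big),\qquad \bar M=\langle\bar z,\bar v\rangle,$$
and the symmetric identities for $w^v$ and $w^k$.

In each identity, the first term contains $v-\bar v$ or $z-\bar z$, for which $\kappa_i=1$ in (14). The second term vanishes at $(q,k)=(\bar q,\bar k)$. It also contains a factor that is $\preceq N^{-1/2}$, with difference $\preceq N^{-1/2}\mathfrak d$. By (8), this factor converts the query/key scale $\sqrt{\chi_1}$ into $Cs$. This proves (17).

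**Step 3: the path.** By (11), $p^i=\theta\mathcal V_iw^i+\tilde p^i$, where
$$\tilde p^i=\theta\,\mathcal U_i^*\mathring w^i+\theta\,\mathcal U_i^*(w^i-\mathring w^i)-\theta\,\Gamma_i^*w^i+\tfrac\eta L\langle\omega^i,\hat\omega^i\rangle^\prec x^i .$$
Apply (G3)(1) to the first term, (G1) to the third, and (17) to the other two. Since $\theta s=1/L$,
$$L|\tilde p^i|\le C\operatorname{avg}_j\Lambda_j^p(1+\mathfrak a_j),\qquad L|\delta\tilde p^i|\le C\operatorname{avg}_j\Lambda_j^p\big[(1+\mathfrak a_j)(\mathfrak d+\vartheta_j)+\mathfrak b_j\big].$$

The forward increment now has the form required by Lemma 4. So does the backward increment, which for each token is
$$\sum_{i\ne o}\Big(\theta\mathcal V_i(w^i/\nu)+\nu^{-1}(\mathrm{Id}-xx^*)\tilde p^i-\theta\nu^{-1}x\langle\mathcal V_i^*x,w^i\rangle\Big). \tag{18}$$
Here $x$ and $\nu$ belong to an earlier pass. By Cauchy–Schwarz, the differences of the last term sum over $J$ to at most $C\operatorname{rms}_J(\delta w)+\mathfrak L\vartheta$.

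Hölder's inequality gives $\operatorname{rms}_J\Lambda^p\le C(|J|/L)^{1/4}$. Combining Lemma 4, (13), (15) and Cauchy–Schwarz yields
$$\|\delta\mathsf x\|_J\le C|\delta\mathsf x^{\rm start}|+\big(C(|J|/L)^{1/4}+\mathfrak LL^{-1/2}\big)\|\delta\mathsf x\|_J+\mathfrak L\vartheta .$$
Divide the blocks into a bounded number of intervals on which the middle coefficient is at most $\frac12$. We obtain $\|\delta\mathsf x\|\le\mathfrak L\vartheta$, and the level $\lambda_t$ of the current step has not been used.

Finally, (15) and (16) bound the rms of $\delta u$, $\delta\hat m$ and $\delta\hat\omega$ by $\mathfrak L\vartheta$. Since $|\delta\hat m|\le\mathfrak L$, the moment bound on $\hat m$ passes to the second run. ∎

## D An Approximate Run

**Lemma 6.** *If the levels exceed a fixed power of $\log d$, there is a run, computed as in Appendix B, with the following properties on (G1)–(G3). It is regular, its defects have size at most $\mathfrak L\epsilon$, and it satisfies the estimates of Result 1, with $\hat\omega$ in place of $\omega$ in $\mathcal D_t$.*

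*Proof.* Let $\mathsf C_\ell$ and $\tilde{\mathsf C}_\ell$ be the parts of the mean field coefficients at $\tau_\ell$ that belong to the type of block $\ell$. Compute the unit variables from (1) and (12), but define the paths by
$$h^{\ell+1}-h^\ell=\theta\mathcal V_ow^o+\tfrac1L\mathsf C_\ell g^{\ell+1},\qquad g^\ell-g^{\ell+1}=\theta\hat\nu^{-1}\sum_{i\ne o}\mathcal V_iw^i+\tfrac1L\tilde{\mathsf C}_\ell h^\ell. \tag{19}$$
Use (4) with the mean field $\Delta$. The symbols $\hat\nu,\hat H,\hat K,\hat G$ denote the empirical normalizers and Gram matrices of this run.

We induct along the order of computation, assuming that the Gram matrices computed so far are within 1 of their mean field values. Then $u_j$, $w_j$ and $\hat\omega_j$ are at most $\mathfrak L$. Let $\mathcal O$ denote any quantity whose rms over the computed blocks is at most $\mathfrak L\epsilon$.

**Step 1: paths.** By (19), the paths are linear combinations of the columns of $W_E$, of $\mathsf r_0$, and of the injected vectors $\theta\mathcal V_ow^o$ and $\theta\hat\nu^{-1}\mathcal V_iw^i$.

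The coefficients are deterministic and bounded. Apart from the direct injection, they are iterated Riemann sums of Lipschitz functions. They therefore approximate the corresponding coefficients of (6) within $C/L$.

Apply (G2) with the all-ones array. Up to $\mathfrak L\epsilon$, all inner products of paths, including those with $\mathsf r_0$, equal the covariances of the linear system (19) driven by independent noises. The covariances of these noises are $\theta^2\langle w^o,w^o\rangle$ and $\theta^2\hat\nu^{-1}\sum_{i\ne o}\langle w^i,w^i\rangle\hat\nu^{-1}$.

Next apply (G2) with the arrays formed by the deterministic coefficients. Only the injection at block $\ell$ contributes to $\mathcal V_i^{\ell*}x^i$, up to an error whose rms is at most $\mathfrak L\epsilon L^{-1/2}$. With $\hat R=\hat\nu^{-1}\mathsf R\hat\nu^{-1}$, (11) gives
$$W_ix=\bar u^i+s\rho\hat Rw^i+s\mathcal O\quad(i\ne o),\qquad W_og=\bar z+s\rho Sw^o+s\mathcal O. \tag{20}$$

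**Step 2: units.** Let stars denote the exact solution of (5) with these Gaussian parts and with parameters $(\hat K,\hat G,\hat R,S)$. By Lemma 1, the starred variables, including $m_\star$, are bounded by a fixed polynomial in $\gamma_j$. They lie inside the clipping ranges, so clipping can only reduce the errors.

Induction over passes in (12) and (20) gives
$$u^i-u^i_\star=s\sqrt{\kappa_i}\,\mathcal O,\qquad m-m_\star=\sqrt{\chi_1}\,\mathcal O,\qquad A-A_\star=\sqrt{\chi_1}\,\mathcal O .$$
It also gives $\omega-\omega_\star=\sqrt{\chi_1}\,\mathcal O$ and $\hat\omega-\omega_\star=\sqrt{\chi_1}\,\mathcal O$. For neurons, and for $i=q,k$, we have $w^i-w^i_\star=s\mathcal O$.

For the output of a head,
$$\langle\zeta^o,w^o-w^o_\star\rangle_j=(\sigma-\sigma_\star)\langle\zeta^o,v_\star\rangle_j+s\mathcal O=s\mathcal O,$$
because $|\langle\zeta^o,v_\star\rangle_j|\le\mathfrak L(N^{-1/2}+s)$. The same argument applies to $w^v$.

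We may therefore apply (G3)(2). At fixed $c^i_{bk}=\langle\mathsf e_k,x^i_b\rangle$, Gaussian integration by parts gives
$$\mathbb E\langle\zeta_k^i,w^i_{\star a}\rangle_j=\frac1n\sum_bc^i_{bk}\,\mathbb E\operatorname{div}_{\bar u_b^i}w^i_{\star a}.$$
Since $\sum_kc^i_{bk}\mathsf e_k=x^i_b$, we obtain
$$\langle\omega^i,\omega^i\rangle=\kappa_i\Omega^i+\mathcal O,\qquad \tilde p^i=\tfrac1L(F^ix^i+\mathcal O), \tag{21}$$
where the coefficient maps are evaluated at $(\hat K,\hat G,\hat R,S)$. The head average of $\psi(A_j)$ satisfies the corresponding estimate.

**Step 3: kernels.** Let $\mathrm{err}_\ell$ be the error in the entries of $\hat H$ or $\hat G$ computed in the current pass. Step 1, (21) and Lemma 1 give
$$\mathrm{err}_\ell\le\frac CL\sum_{\ell'\text{ computed before }\ell}\mathrm{err}_{\ell'}+C\,(\text{errors of earlier passes})+\mathfrak L\epsilon .$$
The constant $C$ contains no logarithms. Gronwall's inequality gives $\max_\ell\mathrm{err}_\ell\le\mathfrak L\epsilon$. This closes the induction and proves the estimates of Result 1 for this run.

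**Step 4: defects.** We can now evaluate (21) at the mean field kernels. The forward increment in (19) then differs from (3) by $\mathcal O/L$.

For the backward increment, substitute (21) and $\mathcal V_i^*x=s\rho\hat Rw^i+s\mathcal O$ into (18). The result is the injection in (19) plus $(\tilde{\mathsf C}_\ell h^\ell+\mathcal O)/L$. The boundary defect is at most $\mathfrak L\epsilon$, because the outputs are accurate to that order.

Regularity follows from Lemma 4, the moment bound in (G1), and $\hat m-m_\star=\mathcal O$. ∎

## E Removing the Truncation

Call the run with zero defects the *truncated run*. It is a function of the initial weights alone. By Lemmas 5 and 6, it is regular and satisfies the estimates of Result 1 with $\hat\omega$ in $\mathcal D_t$. It remains to show that it clips nothing.

Fix one unit $j$, of dimension $n$, in one block. Define its *cavity run* by deleting the contribution of this unit to every $p^i$ in (12). The paths of the cavity run are independent of the rows $W_{i,j}$ that belong to the unit.

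Compute the approximate, truncated and cavity runs in this order. This is a procedure as in Appendix B.

Let $\mathfrak L_t$ denote bounds that involve only $\lambda,\lambda_0,\dots,\lambda_{t-1}$. Up to step $t$, the cavity run has defects of size at most
$$\mathfrak L_t\Big(\theta\sqrt{n/d}+\frac{\sqrt\kappa}L\frac nd\Big)\le\mathfrak L_t\,\theta\sqrt{n/d}.$$
This holds whenever the paths entering the block are bounded, which the induction in Lemma 5 supplies. That lemma gives $|x^i-x^i_{\rm cav}|\le\mathfrak L_t\theta\sqrt{n/d}$. Converting to the norm of the unit and using $\|W_i\|\le3$,
$$|W_{i,j}(x^i-x^i_{\rm cav})|\le\mathfrak L_t\theta .$$

Given the cavity paths, the vectors $W_{i,j}x^i_{\rm cav}$ are Gaussian and are independent for different $i$. Outside an event of probability $Cd^{-10}$,
$$|W_{i,j}x^i_{\rm cav}|\le C\sqrt{\log d},\qquad |\langle W_{o,j}x^o_{\rm cav},W_{v,j}x^v_{\rm cav}\rangle|\le\frac{C\log d}{\sqrt N},$$
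where the second bound concerns heads.

Since $\mathfrak L_t\theta\le1$, no field of the unit reaches the level $\lambda$. By (12), $z_j$ and $v_j$ differ from these two Gaussian vectors by at most $\mathfrak L_ts$. Hence, at step $t$,
$$|m_j|\le C\sqrt{\chi_2}\log d+\mathfrak L_t\sqrt{\chi_1}\le\mathfrak L_t .$$
This bound does not involve $\lambda_t$, so we choose $\lambda_t$ larger than it.

There are at most $2Ld\le2d^2$ units. By a union bound, with probability at least $1-1/d$, the estimates hold and nothing is clipped. The truncated run is then the SGD trajectory. This proves Result 1. ∎

## F Proofs of Results 2 and 3

**The limit.** As $N\to\infty$, $\mathcal G$ converges to its mean and $Y$ converges in law to $\sqrt{\chi_2}\,\Xi$, with bounded moments. Pass to a subsequence on which $1/\kappa$ converges. By Lemma 1 the coefficient maps converge locally uniformly, and by Lemma 2 so do the solutions.

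For $\alpha=1$ we have $\kappa\to\chi_1$, so the limit is determined by $(\chi_1,\chi_2)$.

For $\alpha<1$ we have $s\to0$. Substituting $v=\bar v+sP^v\sigma^\top z$ and $z=\bar z+sP^o\sigma v$ into $m=\sqrt\kappa\langle z,v\rangle$ gives (7).

Let $\dot\sigma_{ab,a'b'}$ be the derivative of $\sigma_{ab}$, through the recursion (7), with respect to an additive shift of $\sqrt{\chi_1}m_{a'b'}$. The divergence computation of Lemma 1 gives the head contributions
$$\Sigma=\mathbb E\,\sigma K\sigma^\top,\qquad \Omega=\mathbb E\,\sigma^\top G\sigma,$$
$$\mathsf C_{aa'}=(\mathbb E\,\sigma P^v\sigma^\top+\eta\Sigma^\prec)_{aa'}+\chi_2\sum_{b,b'}\mathbb E\dot\sigma_{ab,a'b'}K_{bb'},$$
$$F^v_{bb'}=(\mathbb E\,\sigma^\top P^o\sigma+\eta\Omega^\prec)_{bb'}+\chi_2\sum_{a,a'}\mathbb E\dot\sigma_{ab,a'b'}G_{aa'},$$
$$F^q=\eta\,\mathbb E\Big[DK^\prec D^\top\frac{\partial q}{\partial\bar q}+(Dkk^\top D^\top)^\prec\Big].$$
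The last derivative is taken at fixed $D$. The formula for $F^k$ exchanges $q$ with $k$ and $D$ with $D^\top$.

The term $\rho R/\kappa$ does not appear. If $\chi_1+\chi_2>0$ then $\kappa\to\infty$, and otherwise $D=0$. So the limit does not depend on the subsequence. Result 1, applied to polynomials in $\sigma(A)$, transfers the limit to the network.

**Parts (a) and (b).** Since $\mathring A\to0$, (9) gives $A=0$ when $\chi_1=0$. When $\chi_2=0$, the limit of $(\mathcal G,Y)$ is deterministic, and hence so is $A$.

**The first step.** Take a nondegenerate task and put $\mathsf P=\mathrm{Id}-\mathbf 1\mathbf 1^\top/\mathcal S$. At $A=0$ we have $\sigma=\mathbf 1\mathbf 1^\top/\mathcal S$ and $D[0,m]=m\mathsf P/\mathcal S$.

At step 0, the part of $w^i$ that is linear in $\bar z$ contributes nothing to $F_{00}$, by parity. So $S_{00}$ solves a homogeneous linear equation, and $S_{00}=\tilde{\mathsf C}_{00}=0$.

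It follows that $g_0$ is independent of $h_0$. The initial outputs vanish, so $\Delta_0=-\nabla\mathcal L_0(0)\ne0$. Moreover,
$$G_{00}\succeq\Delta_0\Delta_0^\top,\qquad K_{00}\succ0,\qquad H_{10}(0)=X_{00}.$$

**Part (c).** Here $\kappa\to\infty$, so $\alpha<1$. Equation (7) gives $m_{00}=\sqrt{\chi_2}\,\Xi_{00}$ and
$$A_{11}=\frac{2\eta\sqrt{\chi_1\chi_2}}{\mathcal S}\,K_{10}\,\Xi_{00}\,\mathsf PK_{01}.$$
Near $\tau=0$ the matrix $K_{10}$ is invertible. Since $\mathcal S\ge3$, the matrix $\mathsf PK_{01}\mathsf P$ is nonzero there. So $A_{11}\mathsf P$ is a Gaussian matrix with nonzero variance on an interval of layer times. Softmax is injective on row-centered matrices, and therefore $\mathrm{Div}_1>0$.

**Part (d).** Take a nondegenerate task with $\Delta_0^\top\mathbf 1\ne0$ and $X_{00}=\mu\hat X$. Here $\hat X$ is a positive definite correlation matrix whose row sums are not all equal, and $\mu$ is large.

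As $\chi_2=0$, we have $m_{00}=0$ and $A_{11}=0$. At $\tau=1$ the boundary conditions give
$$G_{10}=\Delta_1\Delta_0^\top,\qquad S_{10}=\eta\Delta_1\Delta_0^\top,\qquad S_{11}=0 .$$
Also $\rho/\kappa=1/(L\chi_1)\to0$. For every $\alpha\in[\frac12,1]$, (5) therefore gives, at $\tau=1$,
$$m_{11}=\sqrt{\chi_1}\,\frac{\Delta_0^\top\mathbf 1}{\mathcal S}\,\Delta_1\big[(\eta(2+\rho)K_{10}+\rho R_{10})\mathbf 1\big]^\top,\qquad A_{22}=\frac{2\eta\sqrt{\chi_1}}{\mathcal S}K_{21}m_{11}\mathsf PK_{12}.$$

The solution is continuous in $\eta$, by the argument of Lemma 2. As $\eta\to0$, we have $\Delta_1\to\Delta_0$, and both $K_{10}$ and $K_{21}$ tend to $K_{00}=\hat X+O(1/\mu)$.

Next, $\mathsf R_{10}(\tau)=\eta X_{00}+\int_0^\tau\mathsf C_{10}$. Differentiating (5) at step 1 gives $|\mathsf C_{10}|\le C(\eta+|\mathsf R_{10}|/\mu)$ for small $\eta$, with $C$ independent of $\mu$. By Gronwall's inequality, $R_{10}/\eta=\hat X+O(1/\mu)+o(1)$. Consequently
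$$\frac{A_{22}\mathsf P}{\eta^2}=\frac{4(1+\rho)\chi_1\,\Delta_0^\top\mathbf 1}{\mathcal S^2}\,\hat X\Delta_0\,\big[\mathsf P\hat X\mathsf P\hat X\mathbf 1\big]^\top+O(1/\mu)+o(1).$$
The leading term is nonzero because $\hat X\succ0$ and $\mathsf P\hat X\mathbf 1\ne0$. Choose $\mu$ large and then $\eta$ small. Continuity in $\tau$ gives $\mathrm{Mov}_2>0$. This proves Result 2. ∎

**Proof of Result 3.** The case $c>0$ follows from Results 1 and 2. If $c=0$ and $\kappa/N$ is bounded, then $\chi_1\to0$. Result 2(a) applies along every subsequence on which $\chi_2$ converges.

Now let $c=0$ and $\kappa/N\to\infty$. The quantity $\mathcal D_0/\kappa$ depends only on the initialization, so we may evaluate it with the multiplier $N$. For this multiplier, Result 1 applies with $(\chi_1,\chi_2)=(0,1)$, and $D_{00}=\Xi_{00}\mathsf P/\mathcal S$. Hence, in probability,
$$\frac N\kappa\,\mathcal D_0\ \longrightarrow\ \frac{2\eta}{\mathcal S^2}\int_0^1\operatorname{tr}(G_{00}K_{00})\,\operatorname{tr}(\mathsf PK_{00}\mathsf PK_{00})\,d\tau>0 .$$
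Therefore $\mathcal D_0\to\infty$ in probability. ∎
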